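\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\spanv}[1]{\mathrm{sp}(#1)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\st}{st}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Value Iteration Beyond the Average-Reward Case:\\
Convergence for Discount Factors Above One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mustafin, Sheng and Baumann treat discounted and average-reward MDPs together
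through policy values that have no singularity at the discount factor
$\gamma=1$. We ask whether $\gamma=1$ is a boundary for Value Iteration (VI)
at all. For $\gamma>1$ the Bellman operator can expand the span seminorm and
can have exponentially many fixed points. We prove that, nevertheless,
\emph{(i)} in every finite MDP there is a $\gamma_0>1$, independent of rewards
and initial values, below which the iterates equal $\gamma^t w_t+u_t$ up to a
geometrically small error, with $w_t$ and $u_t$ periodic; \emph{(ii)} if VI
converges in span for all rewards and initial values at $\gamma=1$, it also
does so on an interval beyond $1$; and \emph{(iii)} for lazy MDPs with $n$
states and hitting times at most $\tau$, the worst-case length of this interval
is of order $1/(n\tau)$. Just above $1$, VI selects gain-optimal policies of
least bias on recurrent states. A three-state example shows that \emph{(ii)} is
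false for two-player games.
\end{abstract}

\section{Introduction}\label{sec:intro}

Value Iteration (VI) is usually studied for discount factors $\gamma\in(0,1]$,
and the average-reward case $\gamma=1$ is regarded as the extreme one. The
classical policy values support this view, because they have a pole there.
\citet{msb} remove the pole. They replace the classical values of a policy
$\pi$ by
\begin{equation}\label{eq:newvalues}
v^\pi=C\,(I+\gamma E-\gamma P^\pi)^{-1}R^\pi,
\qquad E=\one\one^\top,\quad C=n\gamma+1-\gamma,
\end{equation}
and use them to prove geometric convergence of VI for all $\gamma\le1$ when the
optimal policy is unique, unichain and aperiodic. For a unichain policy,
\eqref{eq:newvalues} is analytic at $\gamma=1$, so it also defines values for
$\gamma$ slightly above $1$. VI makes sense there too: it solves finite-horizon
problems with a negative interest rate. Does it still converge, and to what?

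An example shows the difficulty. Take $n$ states. In each of them the agent can
stay for free, or pay $1$ to attempt a move to another state of its choice,
which succeeds with probability $1/2$. VI converges on this MDP for every
$\gamma\le1$. Now let $1<\gamma<2$. Close to the constant vectors, staying is
greedy, and each iteration \emph{multiplies} the span by $\gamma$. Moreover,
the Bellman operator has at least $2^n-1$ fixed points that are distinct modulo
constants (Appendix~\ref{app:examples}). Hence none of its powers is a
contraction in any metric. Continuity in $\gamma$ does not settle the question
either. We give a game with similar moves in which VI converges at $\gamma=1$
but fails to converge for every $\gamma>1$ and every nonconstant initial
vector.

We show that with one player this failure cannot happen.

\paragraph{Contributions.}
\begin{itemize}
\item For every finite MDP, including multichain and periodic ones, we show
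that there is a $\gamma_0>1$, depending only on the transitions, such that for
$1<\gamma\le\gamma_0$
\[
V_t=\gamma^t w_t+u_t+\text{(a geometrically decaying error)},
\]
with $w_t$ and $u_t$ periodic (Theorem~\ref{thm:main}). It follows that VI
converges in span for all rewards and initial values either on an interval
that extends beyond $1$, or for no $\gamma\ge1$. We determine which case occurs
(Corollary~\ref{cor:dichotomy}).
\item If all self-loop probabilities are at least $1/2$ and expected hitting
times are at most $\tau$, we show that one can take
\[
\gamma_0=1+\frac{1}{200\,n\tau},
\]
and that $1+40/(n\tau)$ is in general too large (Theorem~\ref{thm:margin}).
\item We identify the limits (Theorem~\ref{thm:limits}). Up to constants they
are values of the form $v^\pi/C$. When the policy matrices are nonsingular,
$\pi$ can be taken unichain for almost every initial vector. For $\gamma$ close
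to $1$, $\pi$ is gain-optimal and has the least bias on recurrent states.
\end{itemize}

\paragraph{Previous Work.}
For $\gamma=1$, \citet{sf77,sf79} determined the asymptotic period of VI in
every finite MDP and proved that convergence is geometric whenever it occurs.
Theorem~\ref{thm:main} is the counterpart of their theory above $1$.
Finite-time bounds at $\gamma=1$ were given by \citet{leeryu} and \citet{msb}.
\citet{zurekchen} recently proved a geometric rate for lazy VI in weakly
communicating MDPs in terms of a Bellman condition number. These analyses use
nonexpansiveness of the Bellman operator, which is lost above $1$.

The closest earlier work is that of \citet{mortonwecker}. They observed that
relative values converge at a rate given by the discount factor times an
ergodicity factor, which leaves room for discount factors above one. Their
results assume ergodicity and a unique optimal policy. The same observation
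applies whenever long products of policy matrices contract the span; see
\citet{fst} for conditions of this kind. Such conditions force every policy to
be unichain and the limit to be unique, so they exclude the example above.
\citet{veinott} allowed negative interest rates in transient problems, where
the discounted matrices are still stable.

\citet{sladky} and \citet{zijm} studied the growth of dynamic programming
recursions with general nonnegative matrices. In our setting this concerns the
leading term $\gamma^tw_t$. In a weakly communicating aperiodic MDP that term
is constant across states, and the decisions are determined by the next one.
\citet{agl} studied convex monotone maps that need not be nonexpansive, with
negative discount rates as one motivation. Their convergence and period
theorems concern tangentially stable orbits, and they point out that unstable
orbits can have arbitrarily large periods. Here every policy matrix
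$\gamma P^\pi$ has spectral radius $\gamma>1$, so no periodic orbit is
tangentially stable. For Hamilton--Jacobi equations, the limit of stationary
solutions as a negative discount rate vanishes was studied by
\citet{daviniwang}.

\section{Preliminaries and Problem Statement}

\paragraph{MDP Model.}
We follow the notation of \citet{msb}. There are $n\ge2$ states and a finite
set $\cZ$ of state--action pairs (SAPs). A SAP $z$ has a state $\st(z)$, a
reward $r^z\in\mathbb R$ and a probability row vector $p^z$. The
\textbf{successors} of $z$ are the states in the support of $p^z$, and
$p_{\min}$ is the least positive transition probability. A \textbf{policy}
$\pi$ selects one SAP at every state. It has transition matrix $P^\pi$, reward
vector $R^\pi$, gain $\rho^\pi$ and bias $h^\pi$. The bias has mean zero under
every stationary distribution of $P^\pi$. A policy is \textbf{gain-optimal} if
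its gain is maximal at every state. We write $\|\cdot\|$ for the maximum norm
and $\spanv{x}=\max x-\min x$. Inequalities between vectors, or between a
vector and a scalar, are entrywise.

\paragraph{Chain Structure.}
The MDP is \textbf{weakly communicating} if every recurrent class of every
policy can be reached from every state by suitable actions. An \textbf{end
component} \citep{dealfaro} is a nonempty set $\cE\subseteq\cZ$ such that all
successors of its SAPs lie in $\st(\cE)$, and the arcs from $\st(z)$ to the
successors of $z$, $z\in\cE$, make $\st(\cE)$ strongly connected. Its period is
the period of this graph.

Let $q$ be the least common multiple of the periods of all recurrent classes of
all policies. Thus $q=1$ means that every policy is aperiodic. Every end
component contains a recurrent class of some policy, so its period divides $q$.

We use the standard fact that in a weakly communicating MDP, and hence in an
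end component, the optimality equation
\begin{equation}\label{eq:acoe}
g+h(s)=\max_{\st(z)=s}\{r^z+p^zh\}
\end{equation}
has a solution with $g\in\mathbb R$, and that $g$ is then the optimal gain
\citep[Chapters 8--9]{puterman}.

\paragraph{Value Iteration Algorithm.}
For any $\gamma>0$, VI is the recursion $V_t=TV_{t-1}$. We also need its
reward-free, undiscounted version $G$:
\[
TV(s)=\max_{\st(z)=s}\{r^z+\gamma p^zV\},\qquad
GV(s)=\max_{\st(z)=s}p^zV .
\]
A SAP attaining the first maximum is \textbf{greedy} for $V$. VI
\textbf{converges in span} if $\spanv{V_t-u}\to0$ for some vector $u$. The
iterates $v_t/C$ of \citet{msb} differ from $V_t$ by multiples of $\one$, so
convergence in span means the same for both. Our problem is to describe $V_t$
as $t\to\infty$ when $\gamma>1$.

\section{Bounded Runs of Value Iteration}\label{sec:runs}

For $\gamma>1$ the iterates typically grow like $\gamma^t$. We will subtract
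this growth. What remains is VI with a periodically varying set of available
SAPs, and this section studies such recursions. The proofs are in
Appendix~\ref{app:runs}.

\begin{definition}
A \textbf{schedule} is a $q$-periodic sequence $(\cZ_t)_{t\in\mathbb Z}$ of
subsets of $\cZ$, each containing a SAP at every state. It is \textbf{tight} if
there is a $q$-periodic sequence of vectors with $w_t=Gw_{t-1}$ and
\begin{equation}\label{eq:tight}
\cZ_t=\{z:\ p^zw_{t-1}=w_t(\st(z))\}.
\end{equation}
A \textbf{run} of a schedule is a sequence $(U_t)_{t\ge0}$ satisfying
\begin{equation}\label{eq:run}
U_t(s)=\max_{z\in\cZ_t,\ \st(z)=s}\{r^z+\gamma p^zU_{t-1}\}.
\end{equation}
\end{definition}

There are finitely many schedules. Ordinary VI is a run of the tight schedule
given by $w_t=0$.

\paragraph{Upward Increments.}
Two runs can move apart, so we compare a run with its own past. For $t\ge q$ let
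\[
\eta_t=\max_s\,\bigl(U_t(s)-U_{t-q}(s)\bigr)^+ .
\]
The next lemma is the central step of the paper. Its idea is that an increment
can keep its size only inside an end component that generates it, and then the
run is unbounded.

\begin{lemma}\label{lem:increments}
There are an integer $N\ge1$ and numbers $\kappa\in(0,1)$ and $\gamma_1>1$,
depending only on the transitions, with the following property. For all
$\gamma\in[1,\gamma_1]$ and all rewards, every run of a tight schedule that is
bounded above satisfies
\[
\eta_{t+N}\le\kappa\,\eta_t\qquad(t\ge q).
\]
If the run is also bounded below, then $U_t-u_t\to0$ for a $q$-periodic
sequence $u_t$.
\end{lemma}

\paragraph{Growth Rates.}
For a schedule, let $F_tx(s)=\max_{z\in\cZ_t,\,\st(z)=s}p^zx$ and
$F=F_q\circ\dots\circ F_1$. The map $F$ is nonexpansive and positively
homogeneous, so $\|F^jx\|$ decreases to a limit $\nu(x)$. The second lemma
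excludes unbounded growth slower than $\gamma^t$.

\begin{lemma}\label{lem:growth}
There is an integer $J\ge1$ such that, for all schedules and all $x$,
\begin{equation}\label{eq:J}
\|F^Jx\|\le\nu(x)+\tfrac12\|x\|.
\end{equation}
Fix any such $J$, and let $\beta>1$ satisfy $\beta^J<2$. If
$\|x_{j+1}-\beta Fx_j\|\le e$ for all $j$ and $\beta^{-j}x_j\to0$, then $(x_j)$
is bounded. If in addition $e=0$, then
$\|x_j\|=\mathcal O\bigl((\beta\,2^{-1/J})^j\bigr)$.
\end{lemma}

\section{Main Result}\label{sec:main}

The main theorem makes no assumption on chain structure, periodicity or ties.
Full proofs for this section are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every finite MDP there are $\gamma_0>1$ and $\lambda\in(0,1/\gamma_0)$,
depending only on the transitions, such that the following holds. For all
$\gamma\in(1,\gamma_0]$, all rewards and all $V_0$, there are $q$-periodic
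sequences $w_t$ and $u_t$ with
\begin{equation}\label{eq:expansion}
V_t=\gamma^tw_t+u_t+\mathcal O\bigl((\gamma\lambda)^t\bigr).
\end{equation}
Here $w_t=Gw_{t-1}$, and $(u_t)$ is a run of the schedule \eqref{eq:tight}.
\end{theorem}

The constant in the error term may depend on $\gamma$, the rewards and $V_0$.
The proof has three steps.

\textbf{Step 1:} The rescaled iterates $\gamma^{-t}V_t$ follow $G$ up to
summable errors. This gives $w_t$.

\textbf{Step 2:} From some time on, $V_t-\gamma^tw_t$ is a run of a tight
schedule. It is bounded by Lemma~\ref{lem:growth}, and
Lemma~\ref{lem:increments} gives $u_t$.

\textbf{Step 3:} Near $u_t$ the error follows a reward-free recursion, and
Lemma~\ref{lem:growth} gives the rate.

\begin{corollary}\label{cor:dichotomy}
For given transitions, call $\gamma$ \textbf{convergent} if VI with discount
factor $\gamma$ converges in span for all rewards and all $V_0$. The following
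are equivalent.
\begin{enumerate}
\item[(a)] The MDP is weakly communicating and every policy is aperiodic.
\item[(b)] For some $\gamma_0>1$, every $\gamma\in(0,\gamma_0]$ is convergent.
\item[(c)] Some $\gamma\ge1$ is convergent.
\end{enumerate}
\end{corollary}

In particular, $1$ is never the largest convergent discount factor.

The number $\gamma_0$ above comes from a compactness argument. We can make it
explicit for \textbf{lazy} MDPs, in which $p^z_{\st(z)}\ge1/2$ for every $z$.
Call a pair $(\pi,B)$ \textbf{proper} if the set of states $B$ meets every
recurrent class of the policy $\pi$. Let $\tau_B$ be the hitting time of $B$,
and set
\[
\tau=\max\Bigl\{1,\ \max_{(\pi,B)\text{ proper}}\ \max_s\E^\pi_s[\tau_B]\Bigr\}.
\]
This number is finite in every finite MDP, including multichain ones.

\begin{theorem}\label{thm:margin}
In a lazy MDP we have $q=1$, and Theorem~\ref{thm:main} holds with
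\[
\gamma_0=1+\frac1{200\,n\tau},\qquad
\gamma_0\lambda\le\exp\Bigl(-\frac1{320\,n\tau}\Bigr).
\]
Conversely, for all $n\ge7$ and $\tau\ge2(n-1)$ there is a lazy irreducible MDP
with these parameters in which, for every $\gamma\ge1+40/(n\tau)$, both
\eqref{eq:expansion} with a decaying error and convergence in span fail for
some $V_0$.
\end{theorem}

Finally, we describe the limit and relate it to the values
\eqref{eq:newvalues}.

\begin{theorem}\label{thm:limits}
Suppose the MDP is weakly communicating and every policy is aperiodic. Let
$\gamma_0$ be as constructed for Theorem~\ref{thm:main} or
Theorem~\ref{thm:margin}, and let $\gamma\in(1,\gamma_0]$. Then VI converges in
span to a fixed point $u=Tu$, which may depend on $V_0$.
\begin{enumerate}
\item[(i)] For all large $t$, every policy greedy for $V_t$ is greedy for $u$.
For every policy $\pi$ greedy for $u$, the vector $v^\pi$ is well defined and
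$\spanv{u-v^\pi/C}=0$.
\item[(ii)] Suppose every $P^\pi$ is nonsingular, as is the case if all
self-loop probabilities exceed $1/2$. Then for Lebesgue-almost every $V_0$,
some policy greedy for $u$ is unichain.
\item[(iii)] For fixed rewards there is a $\gamma_r\in(1,\gamma_0]$ such that
the following holds for $\gamma\in(1,\gamma_r)$ and all $V_0$. If $\pi$ is
greedy for $u$, then $\rho^\pi$ is constant and $(\rho^\pi,h^\pi)$ solves
\eqref{eq:acoe}, so $\pi$ is gain-optimal. Moreover,
\[
h^\pi(s)\le h^\sigma(s)
\]
for every gain-optimal policy $\sigma$ and every state $s$ recurrent under
$\sigma$.
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}

\paragraph{Discussion. Comparison with \citet{msb}.}
Their bound contracts the span by $\gamma^{n^2}\iota$ every $n^2$ steps, which
suggests some room above $1$. However, $\iota$ depends on the advantage gap and
tends to $1$ as the initial span grows. It therefore cannot give a margin that
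is uniform in the rewards or in $V_0$. We obtain such a margin by controlling
increments instead of the distance to a known optimum. For convergence in span
we assume more about nonoptimal policies than they do.
Corollary~\ref{cor:dichotomy} shows that this is necessary in a statement about
all rewards.

If the gain and bias of only one policy $\pi^*$ solve \eqref{eq:acoe}, then by
Theorem~\ref{thm:limits} the limit just above $1$ is the analytic continuation
of $v^{\pi^*}/C$. With ties, the two sides of $1$ differ. Just below $1$, the
optimal policies maximize the bias among gain-optimal policies
\citep{blackwell}. Just above $1$, when all policies are irreducible, VI
minimizes it: among policies of equal gain, it prefers those that pay later.

\paragraph{Discussion on two-player games.}
The operator of a zero-sum stochastic game with perfect information is also
monotone and piecewise affine, but it is not convex. Consider a game on the
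states $i\in\mathbb Z/3$. The maximizer may pay $1$ to attempt a move from $i$
to $i-1$, which succeeds with probability $1/2$. If he declines, the minimizer
may pay $1$ to attempt the same move. Otherwise the state is unchanged. The
operator is
\begin{equation}\label{eq:game}
Tx(i)=\max\Bigl\{-1+\gamma\tfrac{x_i+x_{i-1}}2,\
\min\bigl\{\gamma x_i,\ 1+\gamma\tfrac{x_i+x_{i-1}}2\bigr\}\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:game}
At $\gamma=1$, VI on the transitions of this game converges in span for all
rewards and all $V_0$. With the rewards in \eqref{eq:game}, it fails to
converge in span for every $\gamma>1$ and every nonconstant $V_0$, although the
span stays bounded when $\gamma<2$.
\end{proposition}

The proof is in Appendix~\ref{app:examples}.

\paragraph{Conclusion.}
The asymptotic theory of VI extends past the average-reward case in every
finite MDP, even where the Bellman operator expands the span and has many fixed
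points. For lazy MDPs we found the worst-case order of the margin. We have not
obtained an explicit margin without self-loops, or a bound on the constant in
the error term of \eqref{eq:expansion}.

\begin{thebibliography}{99}

\bibitem[Akian et~al.(2011)]{agl}
M.~Akian, S.~Gaubert and B.~Lemmens.
Stability and convergence in discrete convex monotone dynamical systems.
\emph{J. Fixed Point Theory Appl.}, 9, 2011. arXiv:1003.5346.

\bibitem[Blackwell(1962)]{blackwell}
D.~Blackwell. Discrete dynamic programming.
\emph{Ann. Math. Statist.}, 33, 1962.

\bibitem[Davini and Wang(2021)]{daviniwang}
A.~Davini and L.~Wang.
On the vanishing discount problem from the negative direction.
\emph{Discrete Contin. Dyn. Syst.}, 41, 2021.

\bibitem[de~Alfaro(1997)]{dealfaro}
L.~de~Alfaro. \emph{Formal Verification of Probabilistic Systems}.
PhD thesis, Stanford University, 1997.

\bibitem[Federgruen et~al.(1978)]{fst}
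A.~Federgruen, P.~J. Schweitzer and H.~C. Tijms.
Contraction mappings underlying undiscounted Markov decision problems.
\emph{J. Math. Anal. Appl.}, 65, 1978.

\bibitem[Ishikawa(1976)]{ishikawa}
S.~Ishikawa.
Fixed points and iteration of a nonexpansive mapping in a Banach space.
\emph{Proc. Amer. Math. Soc.}, 59, 1976.

\bibitem[Lee and Ryu(2025)]{leeryu}
J.~Lee and E.~K. Ryu.
Optimal non-asymptotic rates of value iteration for average-reward Markov
decision processes. In \emph{ICLR}, 2025.

\bibitem[Lindley(1952)]{lindley}
D.~V. Lindley. The theory of queues with a single server.
\emph{Proc. Cambridge Philos. Soc.}, 48, 1952.

\bibitem[Morton and Wecker(1977)]{mortonwecker}
T.~E. Morton and W.~E. Wecker.
Discounting, ergodicity and convergence for Markov decision processes.
\emph{Management Science}, 23(8), 1977.

\bibitem[Mustafin et~al.(2025)]{msb}
A.~Mustafin, X.~Sheng and D.~Baumann.
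Revisiting value iteration: Unified analysis of discounted and average-reward
cases. arXiv:2510.23914, 2025.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Schweitzer and Federgruen(1977)]{sf77}
P.~J. Schweitzer and A.~Federgruen.
The asymptotic behavior of undiscounted value iteration in Markov decision
problems. \emph{Math. Oper. Res.}, 2, 1977.

\bibitem[Schweitzer and Federgruen(1979)]{sf79}
P.~J. Schweitzer and A.~Federgruen.
Geometric convergence of value-iteration in multichain Markov decision
problems. \emph{Adv. Appl. Probab.}, 11, 1979.

\bibitem[Sladk\'y(1980)]{sladky}
K.~Sladk\'y. Bounds on discrete dynamic programming recursions I.
\emph{Kybernetika}, 16, 1980.

\bibitem[Veinott(1969)]{veinott}
A.~F. Veinott, Jr.
Discrete dynamic programming with sensitive discount optimality criteria.
\emph{Ann. Math. Statist.}, 40, 1969.

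\bibitem[Zijm(1983)]{zijm}
W.~H.~M. Zijm. \emph{Nonnegative Matrices in Dynamic Programming}.
Mathematisch Centrum, Amsterdam, 1983.

\bibitem[Zurek and Chen(2026)]{zurekchen}
M.~Zurek and Y.~Chen.
Optimal model-free learning in average-reward MDPs via Bellman sharpness.
arXiv:2612.02786, 2026.

\end{thebibliography}

\appendix

\section{Details of the Examples}\label{app:examples}

\paragraph{The MDP of Section~\ref{sec:intro}.}
Let $1<\gamma<2$ and $b=2/(2-\gamma)$. For a nonempty set of states $A$, let
$u=0$ on $A$ and $u=-b$ elsewhere. On $A$, staying yields $0$ and every move
yields at most $-1$. Off $A$, a move into $A$ yields $-1-\gamma b/2=-b$, and
every other action yields at most $-\gamma b<-b$. Hence $Tu=u$. These $2^n-1$
vectors all have maximum $0$, so no two differ by a constant.

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Let $Px(i)=(x_i+x_{i-1})/2$. Any two rows of $P$ share mass $1/2$, so
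$\spanv{Px}\le\spanv{x}/2$. For arbitrary rewards on the three branches of
\eqref{eq:game} we have $\|Tx-\gamma Px\|\le\|r\|$. Therefore
$\spanv{Tx}\le\frac\gamma2\spanv{x}+2\|r\|$, and the span stays bounded when
$\gamma<2$.

Let $\gamma=1$ and work in $\mathbb R^3/\mathbb R\one$ with the span norm. The
last inequality and Brouwer's theorem give a fixed point of $T$. Also
$T=(I+T')/2$, where $T'$ is the operator of a game with deterministic moves and
is thus nonexpansive. In a finite-dimensional normed space, the iterates of
$(I+T')/2$ converge whenever $T'$ is nonexpansive and has a fixed point
\citep{ishikawa}. This proves the first claim.

Now let $\gamma>1$. Equation~\eqref{eq:game} reads
\[
Tx(i)=\gamma x_i+\psi\bigl(\tfrac\gamma2(x_{i-1}-x_i)\bigr),
\qquad \psi(y)=\operatorname{sign}(y)\,(|y|-1)^+ .
\]
Comparing a largest and a smallest coordinate of $x$ gives
\[
\spanv{Tx}\ge\gamma\,\spanv{x}-2\bigl(\tfrac\gamma2\spanv{x}-1\bigr)^+
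=\min\{\gamma\,\spanv{x},2\}.
\]
So if VI converged in span from a nonconstant vector, its limit $x$ would be
nonconstant, with $Tx-x$ constant. As $\gamma\ne1$, we may add a constant to
$x$ so that $Tx=x$. With $k=2/\gamma$ and $\theta=k-1\in(-1,1)$, this equation
gives
\[
x_{i-1}=\theta x_i-k\ \text{ if }x_i>0,\qquad
x_{i-1}=\theta x_i+k\ \text{ if }x_i<0,\qquad
|x_{i-1}|\le k\ \text{ if }x_i=0 .
\]
We claim that if $x_i\ne0$, then $x_{i-1}$ is nonzero and has the opposite
sign. This is immediate for $\theta\le0$. For $\theta>0$ we have
$|x_{i-1}|\le\max\{k,\theta|x_i|\}$ for all $i$, so $\|x\|\le k$, and the claim
follows again. Signs cannot alternate around a cycle of length three. Hence
$x=0$, a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:runs}}\label{app:runs}

A \textbf{thread} on an interval of integers is a sequence $(\Gamma_t)$ of
nonempty sets of SAPs, each with at most one SAP per state, such that every
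successor of a SAP in $\Gamma_t$ lies in $\st(\Gamma_{t-1})$ whenever $t$ and
$t-1$ are in the interval. To \textbf{follow} a thread from $(s,t)$, where
$s\in\st(\Gamma_t)$, means to use the SAP of $\Gamma_t$ at $s$, then the SAP of
$\Gamma_{t-1}$ at the random next state, and so on. The index decreases because
it counts the stages that remain.

\begin{proof}[Proof of Lemma~\ref{lem:increments}]
The last assertion follows from the first. Indeed, the first gives
$\sum_t\eta_t<\infty$, and a bounded real sequence with summable upward
increments converges. We prove the first assertion by contradiction.

\medskip\noindent
\textbf{Step 1: Long threads with nearly constant increments.}
Write $d_t=U_t-U_{t-q}$. Suppose $t>q$ and $z$ attains the maximum in
\eqref{eq:run} at $(s,t)$. Since $z\in\cZ_{t-q}$, we have
\begin{equation}\label{eq:dstep}
d_t(s)\le\gamma p^zd_{t-1}.
\end{equation}
In particular $\eta_t\le\gamma\eta_{t-1}$.

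Suppose the lemma is false, and let $\delta_j=p_{\min}^j/j$. For every $j\ge2$
there is then a run of a tight schedule, bounded above, with
$1\le\gamma^j\le1+\delta_j$ and $\eta_{t_0+j}>(1-\delta_j)\eta_{t_0}$ for some
$t_0\ge q$. The rewards, the schedule, $\gamma$ and $t_0$ depend on $j$.
Necessarily $\eta_{t_0}>0$. Rescale the run and the rewards so that
$\eta_{t_0}=1$.

For $t\ge t_0$ let $e_t=1-\gamma^{t_0-t}d_t\ge0$. At time $t_0+j$ some state
has $e_{t_0+j}(s)\le2\delta_j$. Starting from this state, choose a maximizing
SAP, then one at each of its successors at the preceding time, and so on. This
defines a thread $\Gamma^j$ on $(t_0,t_0+j]$. By \eqref{eq:dstep},
$e_t(s)\ge p^ze_{t-1}$ along the thread, so $e_t\le2\delta_jp_{\min}^{-j}=2/j$
on $\st(\Gamma_t^j)$. For all $t$ in this interval we obtain
\begin{equation}\label{eq:almost}
d_t\le1+1/j\ \text{ everywhere},\qquad
d_t\ge1-2/j\ \text{ on }\st(\Gamma^j_t).
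\end{equation}

\medskip\noindent
\textbf{Step 2: A minimal limiting thread.}
We use the minimal-set argument of topological dynamics. Let $X$ be the set of
threads on $\mathbb Z$ each of whose finite windows is contained, term by term,
in a translate of a window of $\Gamma^j$ for infinitely many $j$. Since $\cZ$
is finite, a diagonal argument shows that $X$ is nonempty. Choose $\Gamma\in X$
for which $\cE=\bigcup_t\Gamma_t$ is minimal under inclusion.

Every thread in $X$ with union $\cE$ has the following property.
\begin{itemize}
\item[$(*)$] There is an integer $D$ such that, following the thread from any
of its points, each SAP of $\cE$ is used within $D$ steps with probability at
least $p_{\min}^D$.
\end{itemize}
Otherwise, for some fixed $z\in\cE$, there are points from which $z$ cannot be
used for arbitrarily many steps. The SAPs that can be used from these points
form arbitrarily long subthreads avoiding $z$. A limit of their centered
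translates belongs to $X$ and has union contained in $\cE\setminus\{z\}$,
contrary to minimality.

By $(*)$, $\cE$ is an end component. Let $\ell$ be its period, which divides
$q$. Index its cyclic classes as $S_t=S_{t+\ell}$, so that the SAPs of $\cE$ at
$S_t$ lead into $S_{t-1}$. Among the $\ell$ possible indexings, choose one for
which $\st(\Gamma_t)$ meets $S_t$ for arbitrarily large $t$, and hence for all
$t$. Delete from $\Gamma_t$ the SAPs whose states are outside $S_t$. The result
is again in $X$, and by minimality its union is still $\cE$. We may therefore
assume both $(*)$ and $\st(\Gamma_t)\subseteq S_t$.

\medskip\noindent
\textbf{Step 3: Rigidity along the thread.}
Let $(b^z)_{z\in\cE}$ be real numbers, and let $W_t:S_t\to\mathbb R$, $t\ge0$,
satisfy
\begin{equation}\label{eq:super}
W_t(s)\ge b^z+p^zW_{t-1}\quad(t\ge1,\ z\in\cE,\ s=\st(z)\in S_t),
\quad\text{with equality if }z\in\Gamma_t .
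\end{equation}
Let $(g,h)$ solve \eqref{eq:acoe} on $\cE$ with rewards $b$. Put
$Y_t=W_t-tg-h$ on $S_t$ and $m_t=\min Y_t$. We claim that
\begin{equation}\label{eq:zerocost}
b^z=g+h(\st(z))-p^zh\qquad(z\in\cE),
\end{equation}
that $m_t$ is nondecreasing and bounded, and that for some integer $K$ and some
$\xi>0$
\begin{equation}\label{eq:mix}
m_{t+K}\ge m_t+\xi\,\spanv{Y_t}\qquad(t\ge0).
\end{equation}
It follows that $\max Y_t$ and $\min Y_t$ tend to the same finite limit.

To prove the claim, let $c^z=g+h(\st(z))-b^z-p^zh\ge0$. Then
$Y_t(s)\ge-c^z+p^zY_{t-1}$, with equality on the thread. Every state has a SAP
with $c^z=0$, so $m_t$ is nondecreasing. Follow the thread from a point $(s,t)$
down to time $0$. By $(*)$,
\[
m_0\le m_t\le Y_t(s)\le\max Y_0-\lfloor t/D\rfloor\,p_{\min}^D\max_{z\in\cE}c^z .
\]
Hence $c=0$, which is \eqref{eq:zerocost}, and $m_t$ is bounded. Now
$Y_t\ge\bar PY_{t-1}$ on $S_t$, where the kernel $\bar P$ picks a uniformly
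random SAP of $\cE$ at each state. This kernel is irreducible with period
$\ell$. So for some $K$, all entries of $\bar P^K$ from $S_{t+K}$ to $S_t$ are
at least some $\xi>0$. This gives \eqref{eq:mix}.

\medskip\noindent
\textbf{Step 4: The schedule permits all SAPs of $\cE$.}
By the definition of $X$, we can pass to a subsequence of the runs and
translate each in time so that, for every fixed $t\ge0$, eventually
$\Gamma_t\subseteq\Gamma_t^j$. Translates of tight schedules are tight, and
there are finitely many schedules. So we may assume that all the runs have the
same schedule, given by \eqref{eq:tight} for a fixed sequence $w_t$. Then
$\Gamma_t\subseteq\cZ_t$ for all $t\ge0$.

The restrictions of $w_t$ to $S_t$ satisfy \eqref{eq:super} with $b=0$. By
Step~3 with $(g,h)=(0,0)$, they tend to a constant. Being periodic, they equal
that constant. Hence every $z\in\cE$ with $\st(z)\in S_t$ belongs to $\cZ_t$.

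\medskip\noindent
\textbf{Step 5: Normalization and passage to the limit.}
Consider one of the runs. Define $f$ on $\st(\cE)$ by $f=U_t$ on $S_t$ for
$0\le t<\ell$, and set
\[
W_t=U_t-f\ \text{ on }S_t,\qquad b^z=r^z+\gamma p^zf-f(\st(z))\quad(z\in\cE).
\]
Then $W_t=0$ for $0\le t<\ell$, and $W_t-W_{t-q}=d_t$ on $S_t$ for $t\ge q$. By
Step~4,
\begin{equation}\label{eq:supergamma}
W_t(s)\ge b^z+\gamma p^zW_{t-1}\qquad(t\ge1,\ z\in\cE,\ s=\st(z)\in S_t).
\end{equation}
For fixed $t$ and large $j$, equality holds when $z\in\Gamma_t$.

Take a recurrent class of a policy on $\cE$, with stationary distribution
$\mu$. Let $\mu_t$ be the restriction of $\mu$ to $S_t$, and write $\mu_tb$ for
the $\mu_t$-weighted sum of $b$ over the SAPs of the policy. One step of the
policy maps $\mu_t$ to $\mu_{t-1}$. Thus \eqref{eq:supergamma} gives
\[
\mu_0W_{(i+1)\ell}\ge\Sigma+\gamma^\ell\mu_0W_{i\ell}\quad(i\ge0),\qquad
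\Sigma=\sum_{t=1}^{\ell}\gamma^{\ell-t}\mu_tb .
\]
If $\Sigma>0$, then $W_0=0$ and $\gamma\ge1$ give $\mu_0W_{i\ell}\ge i\Sigma$.
The run is bounded above, so $\Sigma\le0$.

Let $\Theta=\max\{1,\|b\|,\max_{0\le t<q}\|W_t\|\}$. For fixed $t$, the vectors
$W_t/\Theta$ stay bounded as $j\to\infty$: from above by \eqref{eq:almost}, and
from below by \eqref{eq:supergamma}. Along a subsequence, $W_t/\Theta$,
$b/\Theta$ and $1/\Theta$ converge for all $t$. Denote their limits by $W_t$,
$b$ and $\eta\ge0$. Since $\gamma\to1$, the limits satisfy \eqref{eq:super} and
\begin{equation}\label{eq:norm}
\max\Bigl\{\eta,\ \|b\|,\ \max_{0\le t<q}\|W_t\|\Bigr\}=1 .
\end{equation}
By \eqref{eq:almost}, for $t\ge q$,
\begin{equation}\label{eq:lag}
W_t-W_{t-q}\le\eta\ \text{ on }S_t,\qquad\text{with equality on }\st(\Gamma_t).
\end{equation}
The inequalities $\Sigma\le0$ become $\mu b\le0$ for every recurrent class. So
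the optimal gain $g$ of $\cE$ with the limiting rewards $b$ satisfies $g\le0$.

\medskip\noindent
\textbf{Step 6: Contradiction.}
Apply Step~3 to the limit, and let $y$ be the constant to which $Y_t$ tends.
Then $W_t-W_{t-q}\to qg$, so \eqref{eq:lag} gives $\eta=qg$. Since
$\eta\ge0\ge g$, both are zero. Now \eqref{eq:lag} gives $Y_{t+q}\le Y_t$, so
$Y_t\ge y$ for all $t\ge0$. On the other hand $m_t$ increases to $y$. Hence
$m_t=y$ for all $t$, and \eqref{eq:mix} shows that $Y_t=y$ identically.

Thus $W_t=h+y$ on $S_t$. Because $W_t=0$ for $0\le t<\ell$, we get $h=-y$ on
all of $\st(\cE)$. Hence $W_t=0$ for all $t$, and $b=0$ by
\eqref{eq:zerocost}. Together with $\eta=0$, this contradicts \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The function $\nu$ is $1$-Lipschitz and positively homogeneous, and
$\nu(Fx)=\nu(x)\le\|x\|$. By Dini's theorem, $\|F^jx\|\to\nu(x)$ uniformly on
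the unit sphere. There are finitely many schedules, so \eqref{eq:J} holds for
some $J$.

For the given sequence, $\nu(x_{j+1})\ge\beta\nu(x_j)-e$. If
$\nu(x_j)-e/(\beta-1)$ were positive for some $j$, it would grow by a factor of
at least $\beta$ at every later step, contrary to $\beta^{-j}x_j\to0$. So
$\nu(x_j)\le e/(\beta-1)$ for all $j$. Since
$\|x_{j+J}-\beta^JF^Jx_j\|\le J\beta^Je$, inequality \eqref{eq:J} gives
\[
\|x_{j+J}\|\le\frac{\beta^J}{2}\|x_j\|+\beta^Je\Bigl(J+\frac1{\beta-1}\Bigr).
\]
Both conclusions follow because $\beta^J<2$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma_1$ and $J$ from Lemmas~\ref{lem:increments} and~\ref{lem:growth}.
Choose $\gamma_0\in(1,\gamma_1]$ with $\gamma_0^{qJ}<2$, and let
$\lambda=2^{-1/(qJ)}$ and $\beta=\gamma^q$.

\medskip\noindent
\textbf{Step 1:} For any $x$, the sequence $G^tx$ is a bounded run with
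discount factor $1$ and zero rewards. By Lemma~\ref{lem:increments}, $G^{qj}x$
converges as $j\to\infty$. The vectors $X_t=\gamma^{-t}V_t$ satisfy
$\|X_t-GX_{t-1}\|\le\gamma^{-t}\|r\|$, so
\[
\|X_{t+k}-G^kX_t\|\le\frac{\gamma^{-t}\|r\|}{\gamma-1}\qquad(k\ge0).
\]
The right side tends to $0$ as $t\to\infty$. Hence $(X_t)$ is Cauchy along each
residue class modulo $q$. Its limits form a $q$-periodic sequence with
$w_t=Gw_{t-1}$.

\medskip\noindent
\textbf{Step 2:} Let $(\cZ_t)$ be the schedule \eqref{eq:tight}. For a SAP $z$
at $s$,
\[
\gamma^{-t}\bigl(r^z+\gamma p^zV_{t-1}-V_t(s)\bigr)=p^zw_{t-1}-w_t(s)+o(1).
\]
So for large $t$ only SAPs of $\cZ_t$ are greedy for $V_{t-1}$. From then on,
$U_t=V_t-\gamma^tw_t$ satisfies \eqref{eq:run}. In particular
$\|U_t-\gamma F_tU_{t-1}\|\le\|r\|$, and $\gamma^{-t}U_t\to0$ by Step~1.
Lemma~\ref{lem:growth}, applied to a tail of $(U_{qj})_j$, shows that the run
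is bounded. By Lemma~\ref{lem:increments}, $U_t-u_t\to0$ for a $q$-periodic
sequence $u_t$. This sequence satisfies \eqref{eq:run} by continuity.

\medskip\noindent
\textbf{Step 3:} Let $\cZ'_t$ consist of the SAPs of $\cZ_t$ that attain the
maximum in \eqref{eq:run} for $(u_t)$. This is a schedule; denote its maps by
$F'_t$. For large $t$ only SAPs of $\cZ_t'$ attain the maximum for $(U_t)$, so
\begin{equation}\label{eq:local}
U_t-u_t=\gamma F'_t(U_{t-1}-u_{t-1}).
\end{equation}
Lemma~\ref{lem:growth} with $e=0$ gives
$\|U_t-u_t\|=\mathcal O((\gamma\lambda)^t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
(a)$\Rightarrow$(b). For $\gamma<1$, $T$ is a contraction. For $\gamma=1$, a
solution of \eqref{eq:acoe} and nonexpansiveness show that $V_t-tg$ is bounded.
It is a run with rewards $r-g$, so it converges by Lemma~\ref{lem:increments};
this case is due to \citet{sf77}. For $\gamma\in(1,\gamma_0]$ we have $q=1$,
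and it suffices to show that $w=Gw$ is constant. The set where $w$ is minimal
is closed under all SAPs. The set where $w$ is maximal is closed under a policy
attaining the maximum in $Gw$, so it contains a recurrent class. This class can
be reached from the first set. Hence the two sets meet, and $w$ is constant.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Let $\gamma\ge1$ be convergent, and let $A$ be a recurrent
class of a policy $\pi$. Suppose $A$ cannot be reached from a state $s$. Give
reward $1$ to the SAPs at $A$ and $0$ to the others, and take $V_0=0$. Then
$V_t(s)=0$ while $V_t\ge t$ on $A$, a contradiction.

Suppose next that $A$ has period greater than $1$, with cyclic classes $S_t$
indexed so that $\pi$ leads from $S_t$ into $S_{t-1}$. Give reward $0$ to the
SAPs of $\pi$ at $A$ and $-1$ to all others. Let $V_0$ be the indicator of
$S_0$. By induction, $V_t=\gamma^t$ on $S_t$ and $V_t\le\gamma^t-1$ elsewhere.
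For $s\in S_0$ and $s'\in S_1$, the difference $V_t(s)-V_t(s')$ is then
infinitely often at least $1$ and infinitely often at most $-1$, again a
contradiction.
\end{proof}

The proof of Theorem~\ref{thm:margin} uses two lemmas. The first bounds the
total rise of an orbit by its first increment.

\begin{lemma}\label{lem:rise}
Let $\gamma\ge1$, and suppose the iterates $V_t$ of VI are bounded above. If
$V_1-V_0\le\eta$ with $\eta\ge0$, then $V_l-V_0\le\gamma^l\tau\eta$ for all
$l\ge0$.
\end{lemma}

\begin{proof}
Let $b^z=r^z+\gamma p^zV_0-V_0(\st(z))\le\eta$ and $W_t=V_t-V_0$. Then
$W_t(s)=\max_{\st(z)=s}\{b^z+\gamma p^zW_{t-1}\}$. If $\mu$ is the stationary
distribution of a recurrent class of a policy, then
$\mu W_t\ge\mu b+\gamma\mu W_{t-1}$. Since $W_0=0$ and $W_t$ is bounded above,
$\mu b\le0$.

For a proper pair $(\pi,B)$, let $y(s)$ be the expected sum of the rewards $b$
collected under $\pi$ from $s$ before $B$ is hit. Then $y\le\tau\eta$. Choose a
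proper pair maximizing $\sum_sy(s)$. We claim that
\begin{equation}\label{eq:y}
y\ge0,\qquad y(\st(z))\ge b^z+p^zy\quad(z\in\cZ).
\end{equation}
If $y(s)<0$, add $s$ to $B$; the pair stays proper. If $y(s)<b^z+p^zy$ for a
SAP $z$ at $s$, use $z$ at $s$ and replace $B$ by $B\setminus\{s\}$. This pair
is also proper. Indeed, a recurrent class avoiding $B\setminus\{s\}$ would have
to contain $s$. On that class the new policy would satisfy $y\le b+Py$,
strictly at $s$, which gives $\mu b>0$. In either case, the one-step evaluation
operator of the new pair maps $y$ to a vector that is at least $y$ and strictly
larger at $s$. Iterating this monotone operator shows that the new pair has a
larger sum. This contradiction proves \eqref{eq:y}.

We now show by induction that $W_l\le y+(\gamma^l-1)\tau\eta$. For $l=0$ this
is $y\ge0$. The inductive step follows from
$b^z+\gamma p^zy\le y(\st(z))+(\gamma-1)\tau\eta$. Since $y\le\tau\eta$, the
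lemma follows.
\end{proof}

The second lemma turns a bound on the total rise into a bound on a later
increment. It concerns sequences in $\mathbb R^n$ such that, for all $k\ge0$,
$l\ge1$ and all $i$,
\begin{equation}\label{eq:lazy}
(x_{k+1+l}-x_{k+1})(i)\le\frac\gamma2\Bigl[(x_{k+l}-x_k)(i)+\max(x_{k+l}-x_k)\Bigr].
\end{equation}
In a lazy MDP both $(V_k)$ and $(-V_k)$ satisfy \eqref{eq:lazy}. This is
because $(TV-TV')(i)\le\gamma p^z(V-V')$ for a SAP $z$ at $i$ that is greedy
for $V$.

\begin{lemma}\label{lem:speed}
Let $(x_k)$ satisfy \eqref{eq:lazy} with $\gamma\ge1$. Let $H,\theta>0$, and
let $m\ge H/\theta$ be an integer such that $x_{k+l}-x_k\le H$ for all $k\ge0$
and $1\le l\le m$. If an integer $L$ satisfies $L\ge7nH/\theta$ and
$(\gamma-1)L\le1/3$, then $x_{L+1}-x_L\le3\theta$.
\end{lemma}

\begin{proof}
Write $d_k=x_{k+1}-x_k$, and suppose $\max d_L>3\theta$. By \eqref{eq:lazy},
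$\max d_{k+1}\le\gamma\max d_k$. Since $\gamma^L\le e^{1/3}<3/2$, we have
$\max d_k>2\theta$ for all $k\le L$. For $a\in[\theta,2\theta]$ define
\[
\phi_k(i)=\sup_{l\ge1}\{x_{k+l}(i)-x_k(i)-al\},\qquad\Phi_k=\max_i\phi_k(i).
\]
If $l>m$, replacing $l$ by $l-m$ does not decrease the expression in braces,
because $H\le am$. So the supremum is attained at some $l\le m$, and
$0\le\Phi_k\le H$ for $k\le L$.

Use \eqref{eq:lazy} with an $l\le m$ attaining $\phi_{k+1}(i)$. Its left side
is at most $H$, so dividing that side by $\gamma$ lowers it by at most
$(\gamma-1)H$. Therefore
\begin{equation}\label{eq:phi}
\phi_{k+1}(i)\le\tfrac12\phi_k(i)+\tfrac12\Phi_k+(\gamma-1)H .
\end{equation}
We also have $\phi_k(i)=d_k(i)-a+\phi_{k+1}(i)^+$, a form of the queueing
recursion of \citet{lindley}. Let $k<L$, and let $i$ attain $\Phi_{k+1}$. Then
$\phi_k(i)=d_k(i)-a+\Phi_{k+1}$. Substituting this into $\phi_k(i)\le\Phi_k$
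and into \eqref{eq:phi} gives
\[
|d_k(i)-a|\le\Phi_k-\Phi_{k+1}+2(\gamma-1)H .
\]
Summing over $k$, we obtain for every $a\in[\theta,2\theta]$
\[
\sum_{k<L}\min_i|d_k(i)-a|\le H+2L(\gamma-1)H\le\tfrac53H .
\]
Choose $a$ uniformly in this interval. It lies within distance $y$ of one of
$n$ given points with probability at most $2ny/\theta$. So each summand has
mean at least $\theta/(4n)$. Hence $L\le20nH/(3\theta)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Self-loops give $q=1$. A schedule is then a sub-MDP, which is lazy and has
hitting parameter at most $\tau$. Let $\gamma_0=1+1/(200n\tau)$ and
$J=\lceil84n\tau\rceil\le85n\tau$. Then $\gamma_0^J<2$, and $\lambda=2^{-1/J}$
satisfies
\[
\log(\gamma_0\lambda)\le\Bigl(\frac1{200}-\frac{\log2}{85}\Bigr)\frac1{n\tau}
\le-\frac1{320\,n\tau}.
\]
The proof of Theorem~\ref{thm:main} applies once we show that bounded runs
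converge for $\gamma\in[1,\gamma_0]$ and that \eqref{eq:J} holds for this $J$.

\medskip\noindent
\textbf{Step 1: Bounded runs converge.}
For a bounded run let $M_t=\sup_{k\ge t}\max(U_{k+1}-U_k)^+$, and suppose
$M_t>0$. Set
\[
H=2\tau M_t,\qquad\theta=M_t/4,\qquad m=\lceil8\tau\rceil,\qquad
L=\lceil56n\tau\rceil .
\]
Since $\gamma^m\le2$, Lemma~\ref{lem:rise} gives $U_{k+l}-U_k\le H$ for all
$k\ge t$ and $l\le m$. Also $(\gamma-1)L\le57/200<1/3$. Applying
Lemma~\ref{lem:speed} from every starting time $k\ge t$ gives
$M_{t+L}\le\frac34M_t$. So the upward increments are summable, and the run
converges.

\medskip\noindent
\textbf{Step 2: Inequality \eqref{eq:J}.}
Let $\|x\|=1$ and $x_k=F^kx$. Then $\|x_k\|\le1$. By Step~1, $x_k$ has a limit
$x_\infty$, and $\nu(x)=\|x_\infty\|$. Apply Lemma~\ref{lem:speed} to $(x_k)$
and $(-x_k)$ with $\gamma=1$, $H=2$, $\theta=1/(6\tau)$ and $L=J$. This gives
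$\|x_{J+1}-x_J\|\le1/(2\tau)$. Lemma~\ref{lem:rise} then gives
$x_\infty\le x_J+1/2$.

For the reverse inequality, choose a policy $\pi$ of the sub-MDP with
$P^\pi x_J=Fx_J$. Let $B$ consist of one minimizer of $x_J$ from each recurrent
class of $\pi$, and let $(s_k)$ be the chain of $\pi$. Since
$x_J\le P^\pi x_J+1/(2\tau)$, optional stopping gives
\[
x_J(s)\le\E^\pi_s\bigl[x_J(s_{\tau_B})\bigr]+\tfrac12
\le\lim_{k\to\infty}\bigl((P^\pi)^kx_J\bigr)(s)+\tfrac12
\le x_\infty(s)+\tfrac12 .
\]
The middle inequality uses the choice of $B$, and the last one uses
$(P^\pi)^kx_J\le F^kx_J$. So $\|x_J-x_\infty\|\le1/2$, which proves
\eqref{eq:J}.

\medskip\noindent
\textbf{Step 3: Sharpness.}
Take the states $\mathbb Z/n$ with one action each and zero rewards. The chain
moves from $s$ to $s+1$ with probability $\alpha=(n-1)/\tau\le1/2$ and stays
otherwise. Its hitting parameter is $(n-1)/\alpha=\tau$. With
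$\omega=e^{2\pi\mathrm i/n}$, the vector $(\omega^s)_s$ has eigenvalue
$\zeta=1-\alpha+\alpha\omega$, and
\[
1>|\zeta|^2=1-2\alpha(1-\alpha)\bigl(1-\cos(2\pi/n)\bigr)\ge1-\frac{4\pi^2}{n\tau}.
\]
Here $4\pi^2/(n\tau)\le1/2$, because $n\tau\ge84$. Since $(1-y)^{-1/2}\le1+y$
on $[0,1/2]$, we get $1/|\zeta|<1+40/(n\tau)$. For
$V_0(s)=\operatorname{Re}\omega^s$ we have
$V_t(s)=\operatorname{Re}\bigl((\gamma\zeta)^t\omega^s\bigr)$. If
$\gamma\ge1+40/(n\tau)$, then $\spanv{V_t}\to\infty$ while
$\gamma^{-t}V_t\to0$. This rules out both conclusions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
By the proof of Corollary~\ref{cor:dichotomy}, $w$ is constant. Thus
$\cZ_t=\cZ$, $u=Tu$ and $\spanv{V_t-u}\to0$. In both constructions of
$\gamma_0$, inequality \eqref{eq:J} holds with a $J$ such that $\gamma_0^J<2$.

\medskip\noindent
(i) A SAP that is not greedy for $u$ is not greedy for any vector sufficiently
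close to $u$ in span. This proves the first claim.

Let $\pi$ be any policy, and suppose $P^\pi x=x/\gamma$ with $x\ne0$. For the
schedule consisting of $\pi$ alone we have $\nu(x)=0$, so \eqref{eq:J} gives
$\gamma^{-J}\le1/2$, which is false. Hence $I-\gamma P^\pi$ is invertible. The
matrix $I+\gamma E-\gamma P^\pi$ induces the same map on
$\mathbb R^n/\mathbb R\one$ and sends $\one$ to $C\one\ne0$, so it is
invertible too. If $\pi$ is greedy for $u$, then $(I-\gamma P^\pi)u=R^\pi$, and
substitution shows that $v^\pi/C=u-\gamma Eu/C$.

\medskip\noindent
(ii) By the proof of (i), each policy is greedy for at most one fixed point, so
$T$ has finitely many fixed points. Let $u$ be one with no unichain greedy
policy, and let $F'$ be the reward-free map of its greedy SAPs. If some state
could be reached from all states by greedy SAPs, then choosing SAPs along
shortest paths to it would give a unichain greedy policy. So there are disjoint
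nonempty sets $A_1$ and $A_2$ closed under all greedy SAPs.

Let $\mathcal N$ be the Borel set of vectors $x$ for which $(F')^jx$ tends to a
constant vector. Adding $a\one_{A_1}$ to $x$ adds $a$ to $(F')^jx$ on $A_1$ and
leaves it unchanged on $A_2$. So $\mathcal N$ meets every line parallel to
$\one_{A_1}$ at most once, and it is a null set by Fubini's theorem.

If VI converges in span to $u$, then \eqref{eq:local} shows that
$V_t\in u+\mathcal N$ for all large $t$. The map $T$ agrees at every point with
one of finitely many invertible affine maps, so preimages of null sets under
$T$ are null. Hence $\bigcup_tT^{-t}(u+\mathcal N)$ is null. The union over the
finitely many such $u$ is null as well.

\medskip\noindent
(iii) Write $V^\pi_\gamma=(I-\gamma P^\pi)^{-1}R^\pi$. We have
$R^\pi=\rho^\pi+(I-P^\pi)h^\pi$, and $I-P^\pi$ is invertible on its range,
which contains $h^\pi$. So the usual Laurent expansion
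\[
V^\pi_\gamma=\frac{\rho^\pi}{1-\gamma}+h^\pi+\mathcal O(|\gamma-1|)
\]
is valid on both sides of $1$. The finitely many advantages
\[
A^\pi_z(\gamma)=r^z+\gamma p^zV^\pi_\gamma-V^\pi_\gamma(\st(z))
\]
are rational functions of $\gamma$. Choose $\gamma_r$ so that each has constant
sign on $(1,\gamma_r)$. If $\pi$ is greedy for a fixed point at one $\gamma$ in
this interval, then $A^\pi_z\le0$ on the whole interval, for all $z$. With
$s=\st(z)$,
\[
A^\pi_z(\gamma)=\frac{\rho^\pi(s)-p^z\rho^\pi}{\gamma-1}
+r^z-p^z\rho^\pi+p^zh^\pi-h^\pi(s)+\mathcal O(\gamma-1).
\]
Letting $\gamma\downarrow1$ gives $\rho^\pi(s)\le p^z\rho^\pi$ for all $z$. So
the set where $\rho^\pi$ is maximal is closed under all SAPs. The set where it
is minimal is closed under $\pi$ and contains a recurrent class. By weak
communication, $\rho^\pi$ is a constant $g$. The next term now gives
\begin{equation}\label{eq:conserving}
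r^z+p^zh^\pi\le g+h^\pi(\st(z))\qquad(z\in\cZ),
\end{equation}
with equality on $\pi$. Hence $(g,h^\pi)$ solves \eqref{eq:acoe}.

Let $\sigma$ be gain-optimal, and let $\mu$ be its stationary distribution on a
recurrent class. Averaging $A^\pi_z(\gamma)\le0$ over the SAPs of $\sigma$ with
weights $\mu$ gives
\[
0\ge g+(\gamma-1)\mu V^\pi_\gamma
=(\gamma-1)\mu h^\pi+\mathcal O\bigl((\gamma-1)^2\bigr),
\]
so $\mu h^\pi\le0$. For the SAPs of $\sigma$, the two sides of
\eqref{eq:conserving} have the same $\mu$-average, so they are equal throughout
the class. Thus $h^\pi-h^\sigma$ is invariant under $P^\sigma$ on the class,
and therefore constant on it. Since $\mu h^\sigma=0$, the constant is
$\mu h^\pi\le0$.
\end{proof}

\end{document}
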